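# Sharp Thresholds for Certifying a Benefit of Personalization with Untrusted External Data When Subgroup Effects Are Many and Weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust methods for augmenting a randomized trial usually obtain their guarantees by treating the external data as fixed. We show that this principle can cost a polynomial factor in trial size. The task is to certify that a treatment which helps on average harms some subgroup. We study a 1:1 trial with bounded outcomes and $D\to\infty$ prespecified strata. The stratum sample sizes grow, but the effects are too weak to be seen in any one stratum. For every nondegenerate distribution of effects, we determine, up to constants, the sample sizes at which power against aligned alternatives becomes possible. The optimal test has finite-sample validity for an i.i.d. external sample from any population, however confounded or non-transportable. In the simplest case, $n_1$ trial and $n_0\ge n_1$ external participants are worth $(n_1n_0^2)^{1/3}$ trial participants. In general the boundary has up to four phases. In the same regime, external data do not move the threshold at all for tests that are valid conditionally on those data.

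## 1 INTRODUCTION

Personalized treatment improves on treating everyone only if the conditional average treatment effect (CATE) is negative somewhere. Establishing such a qualitative interaction (Gail and Simon, 1985) is harder than showing that effects vary, and few trials are large enough for it. Large external datasets are often available, but they may be confounded or come from another population.

Karlsson et al. (2026) use such data safely. Their QR-learner lets the external sample influence only the nuisance functions of a randomization-aware pseudo-outcome. Their guarantee holds for any fixed nuisance functions, and hence for any fixed external dataset. They report gains in accuracy and power, observe that the gains level off because the final stage sees only the trial, and ask for more direct strategies.

Their sampling model, however, asks for less than their method delivers. It requires robustness to an arbitrary external *population*, while the method is robust to an arbitrary external *dataset*. The difference is that a biased population cannot anticipate its own sampling noise. We show that this difference can change the exponent of the required trial size.

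**Contributions** We work with many strata and weak effects (Condition 1), and with a nondegenerate effect distribution, which enters the thresholds only through an integer $m$ (Condition 2).

1. We construct tests that have level $\alpha$ in finite samples for every external population (Section 4.1).
2. We find the threshold for the class of all such tests against aligned alternatives, with matching upper and lower bounds. One test attains it without knowing the effect distribution (Section 4.2). This is the main result.
3. We prove that conditionally valid tests keep the trial-only threshold, even if the external sample is perfectly aligned and polynomially larger than the trial (Section 4.3).
4. We extend the gain to misaligned but informative external data, with a matching lower bound for small trials, and to smooth CATEs (Section 4.4).

## 2 RELATED WORKS

Prognostic adjustment (Schuler et al., 2022) and randomization-aware estimation (Karlsson et al., 2024, 2026) use external data to remove outcome noise. For scalar parameters, Kopp-Schneider et al. (2020) show that strict error control typically rules out power gains from borrowing. Recent work studies power when the bias is restricted (arXiv:2612.25961) and honest confidence balls when it is unknown (arXiv:2612.13856). Aliakbarpour et al. (2024) and Kania et al. (2026) study testing with a supplied prediction, which is close in spirit to our conditional standard. Gerber and Polyanskiy (2024) obtain trade-offs between two sample sizes in likelihood-free testing. One of our tests contains a comparison of trial and external effects, as in falsification tests (Hussain et al., 2023).

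Tests for qualitative interactions from one data source include those of Gail and Simon (1985), Shi et al. (2020), and Li and Brunskill (2026). Juditsky and Nemirovski (2002) show that testing positivity of a smooth function is, in the worst case, nearly as hard as estimating it. Kong et al. (2020) show, in linear contextual bandits, that the optimal value can be estimated before a good policy can be learned.

Our basic tools are established. Unbiased estimation of polynomials and moment-matching lower bounds come from Lepski et al. (1999) and Cai and Low (2011). Moment matrices and quadrature for mixtures appear in Lindsay (1989) and Wu and Yang (2020). The single-source threshold below is a direct application of those ideas. To our knowledge, the two-source threshold and the separation between the two notions of robustness are new.

## 3 PROBLEM SETTING

**Notation** Let $X$ denote covariates, $A\in\{0,1\}$ treatment, and $Y\in[0,1]$ the outcome, with larger values preferred. The covariate space is partitioned into $D$ prespecified strata, with label $J$. We write $\lesssim$ for inequality up to a constant that does not depend on $D$, the sample sizes, or the effect size.

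**Study design and data structure** The trial consists of $n_1$ i.i.d. observations from a law $P$ with $P(A=1\mid X)=1/2$. Its CATE is $\tau(X)=E_P[\psi\mid X]$, where
$$\psi=(2A-1)(2Y-1)\in[-1,1]$$
is the randomization-aware pseudo-outcome with both nuisance functions equal to $1/2$. The external data are $n_0$ i.i.d. observations from a law $Q$, independent of the trial.

Fix a planning value $\rho>0$ for the size of the effects. It will affect power but not validity. Define
$$\theta_j=\frac{E_P[\psi\mid J=j]}{\rho},\qquad 
\xi_j=\frac{E_Q[Y\mid J=j,A=1]-E_Q[Y\mid J=j,A=0]}{\rho},$$
with the value zero when a conditioning event has probability zero. The contrast $\xi_j$ need not have a causal meaning. We call $(P,Q)$ *aligned* if $\xi_j=\theta_j$ for all $j$.

### 3.1 Three Standards of Validity

The null hypothesis says that treating everyone is optimal:
$$H_0:\quad \tau(X)\ge0\ \text{ almost surely}.$$
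Fix $\alpha\in(0,1)$. A possibly randomized test is called

- **conditional** if it has level $\alpha$ for every $P\in H_0$ and every fixed external dataset;
- **robust** if it has level $\alpha$ for every $P\in H_0$ and every $Q$;
- **trusting** if it has level $\alpha$ for every aligned pair with $P\in H_0$.

Every conditional test is robust, and every robust test is trusting. Tests that rely only on the trial for their validity are conditional, however they use the external data to choose nuisance functions, weights, or subgroups.

### 3.2 Alternatives

The following conditions concern power only.

**Condition 1 (Many weak effects).** Put
$$u=n_1\rho^2/D,\qquad v=n_0\rho^2/D.$$
As $D\to\infty$, both $n_1/D$ and $n_0/D$ tend to infinity, and $\max(u,v)\le D^{-\varepsilon}$ for some fixed $\varepsilon>0$.

The numbers $u$ and $v$ are the squared signal-to-noise ratios within a stratum.

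**Condition 2 (Order $m$).** A law $G$ of $(\theta,\xi)$ on $[-1,1]^2$ has order $m\ge1$ if:

- the law of $\xi$ has infinite support;
- $\int\theta s(\xi)^2\,dG>0$ for every nonzero polynomial $s$ of degree less than $m$;
- $\int\theta s(\xi)^2\,dG<0$ for some polynomial $s$ of degree $m$.

A law $\nu$ on $[-1,1]$ has order $m$ if the law of $(\theta,\theta)$, with $\theta\sim\nu$, has order $m$.

Suppose the average effect is positive and $E_G[\theta\mid\xi]<0$ with positive probability. Polynomial approximation shows that some $s$ makes the integral negative. Condition 2 then excludes only finite support and an exact tie at degree $m-1$.

For example, let $\nu$ be uniform on an interval with a fraction $q$ below zero. The minimum of $\int\theta s^2d\nu/\int s^2d\nu$ over degrees at most $m$ is the smallest node of the $(m+1)$-point Gauss–Legendre rule. Thus $m=1$ for $0.212<q<0.5$, $m=2$ for $0.113<q<0.211$, and $m=3$ for $0.070<q<0.112$.

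Fix $\kappa\in(0,1/2]$. Let $\mathcal A(G,\delta)$ consist of the pairs $(P,Q)$ for which:

- each trial stratum and each external stratum–treatment cell has probability at least $\kappa/D$;
- all $(\theta_j,\xi_j)$ lie in $[-1,1]^2$, and their empirical law is within Wasserstein-1 distance $\delta$ of $G$.

Define $\mathcal A(\nu,\delta)$ in the same way, using aligned pairs and the empirical law of the $\theta_j$.

A quantity $I$ is a **threshold** for a class of tests against these alternatives if both of the following hold.

1. For some $\delta>0$, if $I\to\infty$ then tests in the class achieve minimum power tending to one.
2. For every $\delta>0$, if $I\to0$ then every sequence of tests in the class has minimum power at most $\alpha+o(1)$.

## 4 CERTIFYING PERSONALIZATION WITH EXTERNAL DATA

### 4.1 A Class of Robust Tests

Under $H_0$ we have $\sum_j\theta_j(\xi_j-c)^2\ge0$ for every $c$, whatever the external contrasts are. The product of two independent unbiased estimates of $\xi_j-c$ is unbiased for the square. When effects are weak, this product is negative about half of the time, so it is not a legitimate weight once the external data are fixed. Its expectation is nevertheless nonnegative under every $Q$.

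More generally, call a polynomial $p(\theta,\xi)=\sum_{a,b}c_{ab}\theta^a\xi^b$ a *certificate* if it is nonnegative on $[0,\infty)\times\mathbb R$. For any polynomial $p$ of degree at most $k$, define the following test.

1. Put $\ell_1=\lfloor\kappa n_1/(2D)\rfloor$ and $\ell_0=\lfloor\kappa n_0/(2D)\rfloor$. Do not reject if $\min(\ell_0,\ell_1)<k$. Call a stratum *usable* if it has at least $\ell_1$ trial participants and at least $\ell_0$ external participants in each arm.
2. In each usable stratum, take the first $\ell_1$ pseudo-outcomes. Also form $\ell_0$ external treated-minus-control outcome differences, pairing participants in sample order. Replace each of these values $z$ by an independently drawn sign with mean $z/2$.
3. Let $U_{ja}$ be $(2/\rho)^a$ times the average of all products of $a$ distinct trial signs in stratum $j$, with $U_{j0}=1$. Define $V_{jb}$ likewise from the external signs. Set $\hat p_j=\sum_{a,b}c_{ab}U_{ja}V_{jb}$.
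4. Assign the strata independently and uniformly to $K=\lceil4\cdot36^k\log(1/\alpha)\rceil$ groups. Reject if, in every group, the sum of $\hat p_j$ over usable strata is negative.

**Theorem 1.** *For all sample sizes, this test rejects with probability at most $\alpha$ whenever $p(\theta_j,\xi_j)\ge0$ for all $j$. In particular, it is robust if $p$ is a certificate. It is conditional if, in addition, $p$ depends only on $\theta$.*

**Lemma 1.** *Assume Condition 1 and fix $k,\alpha,C$. Let $p$, which may depend on $D$, have degree at most $k$ and satisfy*
$$W(p):=\sum_{a,b}\frac{c_{ab}^2}{D\,u^av^b}\to0.$$
*Then the power tends to one uniformly over the alternatives of Section 3.2 for which $\max_j|p(\theta_j,\xi_j)|\le C$ and $D^{-1}\sum_jp(\theta_j,\xi_j)\le-1$.*

The proofs are in Appendices A.1 and A.2.

### 4.2 The Threshold for Robust Tests

Define
$$I_1=Du^{2m+1},\qquad I_2=Duv^{2m},\qquad I_3=Du^2\min\{1,Dv^{2m+2}\}^{2m-1}.$$

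**Theorem 2.** *Assume Condition 1 and let $\nu$ have order $m$. Then $\max(I_1,I_2,I_3)$ is a threshold for robust tests against the aligned alternatives $\mathcal A(\nu,\delta)$. It is attained by one test that depends on $\alpha,\kappa,\rho$ and the design, but not on $\nu$ or $m$.*

The proof is in Appendices A.3–A.5. The three terms correspond to three certificates:
$$p_1=\theta s(\theta)^2,\qquad p_2=\theta s(\xi)^2,\qquad p_3=\xi s(\xi)^2+1+t\xi^{2m+2}+L(\theta-\xi)^2.\tag{1}$$
The first uses only the trial. The second takes one of its $2m+1$ factors from the trial and the others from the external sample. The third finds the evidence of harm in the external sample and uses the trial to check agreement. Its coefficients $t$ and $L$ vary with the sample sizes, to guard against rare strata with large bias. The lower bound shows that no other use of the data improves the threshold.

A trial powered for the average effect has size of order $\rho^{-2}$. The next result says how much larger it must be.

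**Corollary 1.** *In the setting of Theorem 2, let $n_1\rho^2=D^{\beta_1}$ and $n_0\rho^2=D^{\beta_0}$, with $\beta_0,\beta_1\in(0,1)$. Robust certification is possible if $\beta_1>\beta_1^*$ and impossible if $\beta_1<\beta_1^*$, where:*

| External exponent | Required trial exponent $\beta_1^*$ |
|---|---|
| $\beta_0\le\frac{2m}{2m+1}$ | $\frac{2m}{2m+1}$ |
| $\frac{2m}{2m+1}\le\beta_0\le\frac{2m+1}{2m+2}$ | $1-m+(2m-1)(m+1)(1-\beta_0)$ |
| $\frac{2m+1}{2m+2}\le\beta_0\le1-\frac1{4m}$ | $\frac12$ |
| $\beta_0\ge1-\frac1{4m}$ | $2m(1-\beta_0)$ |

For $m\ge2$, returns to external data start, stop over a polynomial range of sample sizes, and then resume.

For $m=1$ the last three rows lie on one line. If $n_0\ge n_1$, the threshold is then $n_1n_0^2\rho^6/D^2$, which is that of a single trial of size $(n_1n_0^2)^{1/3}$.

**Remark 1.** To exclude $\tau\le0$ as well, also require rejection by the test with $p=-c\theta$ for a large constant $c$. By Theorem 1 and Lemma 1 this needs only $Du\to\infty$, which holds whenever some $I_i\to\infty$. Theorem 2 therefore gives the same threshold for the two-sided null of Gail and Simon (1985).

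### 4.3 The Cost of Conditioning on the External Data

**Theorem 3.** *Assume Condition 1 and let $\nu$ have order $m$. Against $\mathcal A(\nu,\delta)$:*

*(a) $Du^{2m+1}$ is a threshold for conditional tests;*

*(b) $D\max(u,v)^{2m+1}$ is a threshold for trusting tests.*

The proof is in Appendices A.3, A.5 and A.6. The external sample size does not appear in (a).

For example, take uniform effects with 30% of strata harmed, and $n_0=D^{0.9}\rho^{-2}$. Any conditional test needs a trial of order $D^{2/3}\rho^{-2}$. A robust test needs only $D^{0.2}\rho^{-2}$.

The gain does not come from learning a good treatment rule and then evaluating it. Let
$$g(S)=-E_P[\tau(X)1\{X\in S\}]$$
be the gain from withholding treatment on a set $S$.

**Proposition 1.** *Under the assumptions of Theorem 3, for every $\delta>0$ and every set $\hat S$ computed from both samples,*
$$\inf_{\mathcal A(\nu,\delta)}E\,g(\hat S)\le o(\rho/D).$$

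So no rule can guarantee even the gain from finding one harmed stratum, although the existence of harmed strata can be certified.

### 4.4 Misaligned Data and Continuous Covariates

Power does not require alignment.

**Theorem 4.** *Assume Condition 1 and let $G$ be any law of order $m$. For small enough $\delta$, the test of Theorem 2 has power tending to one over $\mathcal A(G,\delta)$ when $Duv^{2m}\to\infty$. Among sequences with $Du^2\to0$, the quantity $Duv^{2m}$ is a threshold for robust tests.*

An invertible affine distortion of $\xi$ that stays in $[-1,1]$ does not change the order. This includes a constant confounding bias and a reversal of sign.

**Corollary 2.** *Let $\nu$ have order $m$ and fix $\gamma>0$. Consider alternatives in which both samples are 1:1 randomized, $X$ is uniform on $[0,1]^d$, and the common CATE satisfies the following: it lies in the unit Hölder ball of order $\gamma$, $|\tau|\le\rho$, and the law of $\tau(X)/\rho$ is within $\delta$ of $\nu$. If Condition 1 holds with $D=\rho^{-d/\gamma}$, then the thresholds of Theorems 2 and 3(a) hold with this $D$.*

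For $m=1$ and $n_0\ge n_1$, and within this regime, the critical effect size is $n_1^{-3\gamma/(6\gamma+2d)}$ for conditional tests and $(n_1n_0^2)^{-\gamma/(6\gamma+2d)}$ for robust tests.

## 5 DISCUSSION

Treating external data as fixed is sufficient for robustness to confounding and non-transportability, but it is not necessary. For the problem studied here it forfeits the whole improvement in the threshold. The only extra assumption behind that improvement is i.i.d. sampling from some population, which is already part of the model of Karlsson et al. (2026).

The results have limitations. Clustered or duplicated external records can violate the sampling assumption. The constant $K$ is far too conservative for practical use, so the test establishes what is attainable and would need better calibration in applications. The thresholds are asymptotic and do not cover sparsely populated strata, finitely supported effect distributions, or ties in Condition 2. Finally, rejection shows that personalization has value without saying whom to treat. Its natural use is to decide whether a larger study is warranted.

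## A PROOFS AND DERIVATIONS

We use two standard hypercontractive inequalities (O'Donnell, 2014, Chapters 9 and 10).

- **(H1)** If $f$ is a polynomial of degree at most $k$ in independent signs, each taking either value with probability at least $1/4$, then $\|f\|_4\le6^{k/2}\|f\|_2$.
- **(H2)** If $f=\sum_S\hat f(S)\prod_{i\in S}z_i$ in independent fair signs, then $\|f\|_4^2\le\sum_S3^{|S|}\hat f(S)^2$.

### A.1 Proof of Theorem 1

Condition on the stratum labels in both samples, the external treatments, and the grouping. The signs are then independent. In a usable stratum their means are $\rho\theta_j/2$ and $\rho\xi_j/2$, both in $[-1/2,1/2]$. Hence $E\hat p_j=p(\theta_j,\xi_j)$.

The group sums $T_1,\dots,T_K$ are therefore independent and have nonnegative means. Put $f=T_i-ET_i$. If $f=0$, then $T_i\ge0$ surely. Otherwise, Hölder's and the Cauchy–Schwarz inequalities give
$$\frac{\|f\|_2^3}{\|f\|_4^2}\le E|f|=2Ef_+\le2\|f\|_2\Pr(f>0)^{1/2}.$$
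By (H1), $\Pr(T_i\ge0)\ge(4\cdot36^k)^{-1}$. The rejection probability is at most $\{1-(4\cdot36^k)^{-1}\}^K\le\alpha$.

Under $H_0$ all $\theta_j\ge0$, so a certificate gives a robust test. If $p$ depends only on $\theta$, the external data affect only which strata are usable. The argument then applies for each fixed external dataset. ∎

### A.2 Proof of Lemma 1

Condition as in A.1. Two uniformly chosen $a$-subsets of the $\ell_1$ trial signs overlap in $i$ elements with probability $O(\ell_1^{-i})$. In that case the product over both subsets has expectation $(\rho\theta_j/2)^{2(a-i)}$. Since $\ell_1\rho^2\asymp u\le1$,
$$EU_{ja}^2\lesssim\sum_{i=0}^a(\ell_1\rho^2)^{-i}\lesssim u^{-a}.$$
Likewise $EV_{jb}^2\lesssim v^{-b}$. By independence, the conditional variance of $T_i/D$ is $O(W(p))$.

Each relevant cell count is binomial, with mean tending to infinity and at least twice the required count. By Chebyshev's inequality, the expected fraction of unusable strata tends to zero. The values $p(\theta_j,\xi_j)$ are bounded, so the random grouping contributes variance $O(1/D)$. Thus, uniformly,
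$$\frac{T_i}{D}=\frac1{KD}\sum_jp(\theta_j,\xi_j)+o_P(1)\le-\frac1K+o_P(1).$$
Since $K$ is fixed, all group sums are negative with probability tending to one. ∎

### A.3 Proof of the Upper Bounds in Theorems 2–4

Choose $s$ of degree $m$, with rational coefficients, such that $\int\theta s(\xi)^2dG\le-3$. In the aligned case, $G$ is the law of $(\theta,\theta)$. Take $\delta$ small enough that the corresponding empirical average is at most $-5/2$ throughout the alternative class.

The polynomials $p_1,p_2$ in (1) are certificates, and
$$W(p_1)\lesssim1/I_1,\qquad W(p_2)\lesssim1/I_2.$$
Theorem 1 and Lemma 1 give the upper bounds in Theorems 3(a) and 4. For Theorem 3(b), use $p_1$ if $u\ge v$ and $\xi s(\xi)^2$ otherwise. The latter is nonnegative under aligned nulls.

**The third certificate.** Put $\Lambda=Dv^{2m+2}$ and choose $C_s\ge1$ with $s(\xi)^2\le C_s(1+\xi^{2m})$. Set
$$t=\min(1,\Lambda)^{1/2}(1+I_3)^{-1/(8m)},\qquad L=C_s^2/4+C_s^{2m}t^{-(2m-1)}.$$
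If $\xi\ge0$, every term of $p_3$ is nonnegative. If $\xi=-z<0$ and $\theta\ge0$, then $(\theta-\xi)^2\ge z^2$. Moreover,
$$C_sz\le1+C_s^2z^2/4,\qquad C_sz^{2m+1}\le tz^{2m+2}+C_s^{2m}t^{-(2m-1)}z^2,$$
where the second inequality follows by treating $z\ge C_s/t$ and $z<C_s/t$ separately. Hence $p_3$ is a certificate.

Suppose $I_3\to\infty$. Because $2+(2m+2)(2m-1)=2m(2m+1)$,
$$I_3\le\{D\max(u,v)^{2m+1}\}^{2m}.\tag{2}$$
If $v<u$, then $I_1\to\infty$ and $p_1$ suffices. If $v\ge u$, then (2) gives
$$W(p_3)\lesssim\frac1{Dv^{2m+1}}+\frac{t^2}{\Lambda}+\frac{L^2}{Du^2}
\lesssim I_3^{-1/(2m)}+(1+I_3)^{-1/(4m)}+\frac{(1+I_3)^{1/2}}{I_3}\to0.$$
Under alignment, $p_3(\theta_j,\theta_j)$ is bounded. Its average is at most $-3/2+t$, and $t\to0$. Lemma 1 applies.

**One test for all laws.** Enumerate the certificates (1) over all nonconstant rational polynomials $s$, taking $m=\deg s$ in $p_3$. Run the $i$th test at level $\alpha2^{-i}$, and reject if any test rejects. This is robust by the union bound.

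For fixed $\nu$ or $G$, the relevant components have fixed levels. If $\max_iI_i\to\infty$, every subsequence has a further subsequence on which one of the cases above applies. The minimum power therefore tends to one. ∎

### A.4 Lemmas for the Lower Bounds

The first lemma is classical Gaussian quadrature.

**Lemma 2.** *Given real numbers $c_0,\dots,c_{2r+1}$, let $H=(c_{i+j})_{i,j=0}^r$ and $H'=(c_{i+j+1})_{i,j=0}^r$. If $H$ is positive definite, these numbers are the moments of a positive measure supported on the eigenvalues of $H^{-1}H'$. Those eigenvalues are positive if $H'$ is positive definite.*

*Proof.* Give the polynomials of degree at most $r$ the inner product with Gram matrix $H$. The operator $T=H^{-1}H'$ is self-adjoint, has quadratic form $H'$, and maps $z^i$ to $z^{i+1}$ for $i<r$. Hence $\langle T^k1,1\rangle=c_k$ for $k\le2r+1$. Take the spectral measure of $T$ at the vector $1$. ∎

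**Lemma 3.** *Let $G$ have order $m$, let $r\ge m$, and let $z\in\mathbb R$. There is a finitely supported probability law $\Gamma$ on $[0,\infty)\times\mathbb R$ such that*
$$\int\xi^bd\Gamma=\int\xi^bdG\quad(b\le2r),\qquad\int\xi^{2r+1}d\Gamma=z,$$
$$\int\theta\xi^bd\Gamma=\int\theta\xi^bdG\quad(b\le2m-1).$$

*Proof.* By Condition 2 and Lemma 2, a finitely supported positive measure $\sigma$ has moments $\int\theta\xi^bdG$ for $b\le2m-1$. For $h>0$, define
$$c_b=\int\xi^bdG-h\int\xi^bd\sigma\quad(b\le2r),\qquad c_{2r+1}=z-h\int\xi^{2r+1}d\sigma.$$
Since $\xi$ has infinite support under $G$, the matrix $(c_{i+j})_{i,j=0}^r$ is positive definite for small $h$. Let $\sigma'$ be the measure given by Lemma 2. Place $h\sigma$ on the line $\theta=1/h$ and $\sigma'$ on the line $\theta=0$. Their sum has the stated moments, including total mass one. ∎

**The binary submodel.** In both samples, let $J$ be uniform, let $X$ have a fixed law within each stratum, and let $A$ be a fair coin. Let $Y$ be binary, with mean $1/2+(A-1/2)\rho\theta_J$ in the trial and $1/2+(A-1/2)\rho\xi_J$ externally.

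The labels and the signs $Z=(2A-1)(2Y-1)$ are sufficient. Given $J=j$, the signs have means $\rho\theta_j$ and $\rho\xi_j$, respectively.

**Lemma 4.** *Consider two priors on the binary submodel under which the pairs $(\theta_j,\xi_j)$ are independent, with laws $G_j$ and $G_j'$. Put*
$$\Delta_{ab}=\max_j\Big|\int\theta^a\xi^b\,d(G_j-G_j')\Big|.$$
*Let $\mathcal E$ be a finite set of index pairs. Suppose that, for some $C_0,B\ge1$ and $w>0$:*

- *all these laws are supported in $[-C_0B,C_0B]^2$, with $C_0B\rho\le1/2$ and $B^2(u+v)\le1$;*
- *$\Delta_{ab}\le w(C_0B)^{a+b}$ for all $a,b$;*
- *$\Delta_{ab}=0$ unless $a\ge a'$ and $b\ge b'$ for some $(a',b')\in\mathcal E$.*

*Then the total variation distance between the two laws of the data satisfies*
$$\mathrm{TV}^2\le C\,Dw^2\sum_{(a,b)\in\mathcal E}(B^2u)^a(B^2v)^b,$$
*where $C$ depends only on $C_0$.*

*Proof.* Condition on the labels, which have the same law under both priors. Consider a stratum with $N_1$ trial and $N_0$ external signs. Let $f,f'$ be their two mixture densities relative to fair signs.

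Put $\lambda=1+2(C_0B\rho)^2\le3/2$. For a fair sign $Z$ and $|c|\le C_0B\rho$,
$$E(1+cZ)^{-2}=\frac{1+c^2}{(1-c^2)^2}\le\lambda^2.$$
Jensen's inequality therefore gives $\|1/f\|_2\le\lambda^{N_1+N_0}$.

The Fourier coefficient of $f-f'$ on a set of $a$ trial and $b$ external signs is at most $\rho^{a+b}\Delta_{ab}$ in absolute value. By Cauchy–Schwarz and (H2), the squared Hellinger distance in this stratum is at most
$$E\frac{(f-f')^2}{f}\le\lambda^{N_1+N_0}\sum_{a,b}\binom{N_1}{a}\binom{N_0}{b}(3\rho^2)^{a+b}\Delta_{ab}^2.$$
The counts are independent binomials, and
$$E\Big[\binom{N_1}{a}\lambda^{N_1}\Big]\le\frac{(\lambda n_1/D)^a}{a!}\,e^{2C_0^2B^2u},$$
with the analogous bound for $N_0$.

Squared Hellinger distance is subadditive over independent strata and bounds $\mathrm{TV}^2$. Averaging over the labels yields
$$\mathrm{TV}^2\le De^{2C_0^2}\sum_{a,b}\Delta_{ab}^2\frac{(5u)^a(5v)^b}{a!\,b!}.$$
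For each $(a',b')\in\mathcal E$, factor $w^2(B^2u)^{a'}(B^2v)^{b'}$ out of the terms with $a\ge a'$ and $b\ge b'$. Since $B^2u,B^2v\le1$, the remaining series is at most $e^{10C_0^2}$. ∎

### A.5 Proof of the Lower Bounds in Theorems 2, 3(b) and 4

As the alternative prior, draw $(\theta_j,\xi_j)$ i.i.d. from $G$ in the binary submodel. For each fixed $\delta>0$, this prior puts exponentially small mass outside the alternative class. This follows from the bounded differences inequality applied to the Wasserstein distance.

As the null prior, draw the pairs i.i.d. from a law $G'$ on $[0,\infty)\times\mathbb R$. Each draw specifies a trial in $H_0$ and an external population. A robust test thus has average rejection probability at most $\alpha$ under this prior. It suffices to choose $G'$ so that $\mathrm{TV}\to0$.

For $\nu$ of order $m$, write $M_i=\int\theta^id\nu$. The matrices $(M_{i+j})_{i,j=0}^m$ and $(M_{i+j+1})_{i,j=0}^{m-1}$ are positive definite. By the Schur complement criterion, adding a large constant $R$ to the last diagonal entry makes $(M_{i+j+1})_{i,j=0}^m$ positive definite. Lemma 2 and continuity give a constant $C_0\ge1$ with the following property.

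> **(C)** If $c_0,\dots,c_{2m}$ are sufficiently close to $M_0,\dots,M_{2m}$, and $c_{2m+1}=M_{2m+1}+R$, then these numbers are the moments of a positive measure on $[0,C_0]$.

We enlarge $C_0$ below to cover the supports of the fixed laws obtained from Lemma 3.

Suppose $\max_iI_i\to0$. Passing to subsequences, it is enough to treat three cases.

**Case 1: $Dv^{2m+1}\to0$.** By (C), some probability law on $[0,C_0]$ shares the first $2m$ moments of $\nu$. Let $G'$ be its image on the diagonal $\theta=\xi$. Then $\Delta_{ab}=0$ for $a+b\le2m$. Lemma 4, with $B=1$ and $w=2$, gives
$$\mathrm{TV}^2\lesssim D\max(u,v)^{2m+1}\to0.$$
This null prior is aligned, so the same bound proves the lower bound in Theorem 3(b).

**Case 2: $Du^2\to0$.** Choose $r\ge m$ with $(2r+1)\varepsilon>1$. Let $G'$ be given by Lemma 3 with $z=0$. Apply Lemma 4 with $B=1$, $w=2$, and $\mathcal E=\{(2,0),(1,2m),(0,2r+1)\}$:
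$$\mathrm{TV}^2\lesssim Du^2+Duv^{2m}+Dv^{2r+1}\to0.$$
This case uses only $Du^2\to0$ and $I_2\to0$, and applies to every $G$ of order $m$. It therefore proves the lower bound in Theorem 4.

**Case 3: $Dv^{2m+1}$ and $Du^2$ are bounded away from zero.** Since $I_1\to0$, we have $u\le v$ eventually. Since $I_3\to0$, we have $\Lambda=Dv^{2m+2}\to0$, so eventually $I_3=Du^2\Lambda^{2m-1}$. Put
$$\omega=\max\{\Lambda^{1/2},I_3^{1/(4m)}\}\to0,\qquad B^2=\omega/\Lambda\to\infty.$$
Then $B^2v=\omega/(Dv^{2m+1})\to0$ and $B^2\rho^2=B^2vD/n_0\to0$.

Take $\Gamma$ from Lemma 3 with $r=m$ and $z=-R$. Define
$$c_i=M_i-B^{i-2m-1}\int\xi^id\Gamma,\qquad 0\le i\le2m+1.$$
We have $c_i\to M_i$ for $i\le2m$, and $c_{2m+1}=M_{2m+1}+R$. By (C), these are eventually the moments of a positive measure $\mu$ on $[0,C_0]$, of mass $1-B^{-(2m+1)}$.

Let $G'$ be the sum of two measures: the image of $\mu$ on the diagonal, and $B^{-(2m+1)}$ times the law of $(B\theta,B\xi)$ under $\Gamma$. This is a probability law on $\{\theta\ge0\}$. It describes a population that is aligned except in rare strata with large bias.

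For $a+b\le2m+1$,
$$\Delta_{ab}=B^{a+b-2m-1}\Big|\int(\theta^a\xi^b-\xi^{a+b})\,d\Gamma\Big|.$$
This vanishes when $a=0$, and also when $a=1$ and $b\le2m-1$. The displayed formula handles $a+b\le2m+1$, and the support bounds handle higher degrees, giving
$$\Delta_{ab}\le3B^{-(2m+1)}(C_0B)^{a+b}\quad\text{for all }a,b.$$
Lemma 4, with $\mathcal E=\{(2,0),(1,2m),(0,2m+2)\}$, now yields
$$\mathrm{TV}^2\lesssim Du^2B^{-(4m-2)}+Duv^{2m}+B^2\Lambda
=I_3\,\omega^{-(2m-1)}+I_2+\omega\to0.$$
The three cases complete the proof of Theorem 2. ∎

### A.6 Proof of the Lower Bound in Theorem 3(a) and of Proposition 1

Use the aligned alternative prior from A.5. Given either the external sample or both samples, the $\theta_j$ are independent. We first show that, with probability $1-O(D^{-3})$, every posterior density relative to $\nu$ is uniformly $1+o(1)$.

Put $N_*=6\{(n_0+n_1)/D\}\log D$. By the Chernoff and Hoeffding bounds, outside an event of probability $O(D^{-3})$, each stratum has at most $N_*$ signs and
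$$\Big|\sum_iZ_i\Big|\le\rho N_*+\sqrt{8N_*\log D}.$$
On this event, for all $|\theta|\le1$,
$$\Big|\sum_i\log(1+\rho\theta Z_i)\Big|\le2\rho^2N_*+\sqrt{8\rho^2N_*\log D}\to0,$$
because $\rho^2N_*=6(u+v)\log D\le12D^{-\varepsilon}\log D$. This proves the claim.

For Theorem 3(a), fix an external dataset in this event. By (C), each posterior shares its first $2m$ moments with a probability law on $[0,C_0]$. The product of these laws is a prior on $H_0$. It depends on the external dataset, but a conditional test must have level $\alpha$ against it.

Apply Lemma 4 to the trial alone, with $B=1$, $w=2$, and $\mathcal E=\{(2m+1,0)\}$. It gives $\mathrm{TV}^2\lesssim Du^{2m+1}$, uniformly over such datasets. If $Du^{2m+1}\to0$, averaging over the external data bounds the power by $\alpha+o(1)$.

For Proposition 1, use the posterior given both samples. Condition 2 implies $M_1>0$, so on the event above every posterior mean is positive. The posterior mean of $g(\hat S)$ is then nonpositive. Since $|g|\le\rho$, its prior average is at most $O(\rho D^{-3})$. Removing the exponentially small prior mass outside $\mathcal A(\nu,\delta)$ proves the result. ∎

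### A.7 Proof of Corollaries 1 and 2

**Corollary 1.** Substitute $u=D^{\beta_1-1}$ and $v=D^{\beta_0-1}$. The critical values of $\beta_1$ for $I_1,I_2,I_3$ are, respectively,
$$\frac{2m}{2m+1},\qquad2m(1-\beta_0),\qquad\max\Big\{\frac12,\ 1-m+(2m-1)(m+1)(1-\beta_0)\Big\}.$$
The table lists their minimum.

**Corollary 2.** Changing $D$ by a constant factor changes each threshold by at most a constant factor.

For the upper bounds, partition $[0,1]^d$ into equal cubes of side about $c\rho^{1/\gamma}$. The oscillation of $\tau$ on a cube is $O(c^{\min(\gamma,1)}\rho)$. For $\gamma\le1$ this is the Hölder condition. For $\gamma>1$ it follows from the interpolation inequality
$$\|\nabla\tau\|_\infty\lesssim\|\tau\|_\infty^{1-1/\gamma}\|\tau\|_{C^\gamma}^{1/\gamma}.$$
For small fixed $c$, the alternatives therefore lie in $\mathcal A(\nu,2\delta)$, and A.3 applies.

For the lower bounds, use cubes of side about $C\rho^{1/\gamma}$. On each cube, take a rescaled copy $\chi_j$ of a smooth function with values in $[0,1]$. Choose it to vanish near the boundary and to equal one on a fraction $1-\delta/2$ of the cube.

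For large fixed $C$, the function $\tau=\rho\sum_j\theta_j\chi_j$ lies in the unit Hölder ball whenever all $|\theta_j|\le1$. The law of $\tau(X)/\rho$ is within $\delta/2$ of the empirical law of the $\theta_j$.

Transform each observation from the binary submodel as follows. Draw $X$ uniformly in its cube. Keep its sign with probability $\chi_J(X)$, and otherwise replace it by a fair sign. This produces trial data with CATE $\tau$. It preserves the null hypothesis, i.i.d. sampling, and equality of the two CATEs.

The two samples are transformed independently. A robust or conditional test for the continuous problem therefore induces a test of the same kind on the binary submodel. The lower bounds in A.5 and A.6 use only that submodel, so they apply. ∎
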